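# EXACT DIVERSITY IN POLYNOMIAL TIME: A STABLE AXIOMATIC MEASURE WITH RATIONAL VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mironov & Prokhorenkova (2025) asked for a tractable diversity measure satisfying *monotonicity*, *uniqueness* and *continuity* on arbitrary dissimilarity data. Anonymous (2026) gave a measure that can be approximated to accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Its computed values need not obey the axioms, and we show that the increase required by monotonicity can be doubly exponentially small in the input length. **We remove the approximation.** We construct a measure $\mathrm{Div}_\star$ that satisfies the three axioms, is rational on rational inputs, and is computed *exactly* in deterministic polynomial time. On $n$ objects it is $(3n+4)$-Lipschitz. It is also homogeneous and unaffected by duplicates. Both strict axioms hold with explicit gains, which no measure with a polynomial Lipschitz constant can improve by more than a polynomial factor in $n$. The main tool is a way to round semidefinite programming values while preserving monotonicity under graph homomorphisms, without deciding any semidefinite inequality exactly.

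## 1 INTRODUCTION

A diversity measure is used to decide which of two collections of images, molecules or recommendations is more varied. The decision is made from two computed numbers, so the guarantees of the measure should hold for those numbers.

Mironov & Prokhorenkova (2025) proposed three such guarantees. Increasing distances should raise the score, replacing a duplicate by a new object should raise the score, and the score should be continuous. Their two examples with these properties are NP-hard to evaluate. Anonymous (2026, Theorems 5 and 6) then constructed a Lipschitz measure $\mathrm{Div}_\mu$ that satisfies the axioms and has an additive approximation algorithm polynomial in $1/\varepsilon$.

Two of the axioms are strict inequalities, which an additive error can reverse. Already on four objects, the increase of $\mathrm{Div}_\mu$ can be doubly exponentially small in the input length (Proposition 12). Even polynomially many correct digits would not reveal it. This leaves the following question.

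**Problem.** Is there a diversity measure that satisfies the three axioms, has a polynomial Lipschitz constant, and can be evaluated exactly in polynomial time?

We construct such a measure, $\mathrm{Div}_\star$, with three guarantees:

(i) It satisfies the axioms for all dissimilarity data and all collection sizes. It ignores duplicates, scales linearly with the distances, and is $(3n+4)$-Lipschitz (Theorem 8).

(ii) On rational data its value is rational, and a deterministic algorithm outputs that value in polynomial time (Theorem 9).

(iii) Its guaranteed gains in the two strict axioms are linear in the smallest separation, and this dependence is optimal (Theorem 8 and Proposition 11).

**How the measure works** Thresholding the distances at several scales gives a sequence of graphs. Increasing distances, adding an object and merging duplicates all induce homomorphisms between such sequences. We therefore start from a semidefinite score that is monotone under homomorphisms, make it rational, and integrate over the thresholds.

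The difficulty is the middle step. Rounding the true score down preserves monotonicity, but requires exact comparison of a semidefinite value with a rational number. No polynomial algorithm for this is known. Rounding the output of a solver is fast, but homomorphically equivalent inputs may then be rounded differently.

We make the rounding depend only on a *fingerprint*, a real number that is itself monotone under homomorphisms. At a scale fine enough to separate all objects, its digits encode the multiplication table of a matrix algebra containing the threshold graphs. This table suffices to approximate the score, so it determines one canonical rounded value. A small multiple of the fingerprint compensates for the rounding error. We repeat the correction at rapidly shrinking scales, of which only logarithmically many need computation on any given input.

**Paper organization** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 construct the fingerprint and the measure. Section 6 treats exact evaluation and the size of the gains, and Section 7 discusses limitations. The appendices contain the proofs.

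## 2 Related work

Weitzman (1992) and Dowden (2011) defined diversity by recursions over subsets. Dowden's axioms for metric spaces include the homogeneity obtained here. The closest work is Anonymous (2026), which integrates a doubly nonnegative relaxation of maximum diversity (Leinster & Meckes, 2016) over scales. We reuse its arguments for merging objects and for adding one. Ban et al. (2026) satisfy the axioms on Euclidean inputs. They give exact real-RAM algorithms in dimension at most three and a randomized approximation in general. Integration over threshold graphs appears in the IntegralMaxClique measure of Mironov & Prokhorenkova (2025).

Our starting score uses Schrijver's (1979) variant of the theta function of Lovász (1979). The complexity of exact semidefinite feasibility is open; see Ramana (1997) and Meiburg (2026) for upper bounds. Tardos (1988) made an approximation of theta monotone under adding edges by adding a multiple of the edge count and rounding. Our compensation term follows her idea and the slice functions of Berkowitz (1982). The edge count is not monotone under homomorphisms, which is why we need the fingerprint.

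The algebras we use come from the refinement of Weisfeiler & Leman (1968), and our tables are essentially the algebraic sketches of Grohe et al. (2021). Solving a semidefinite program from such a table is the regular representation method of de Klerk et al. (2007). Dawar & Wang (2017) approximate semidefinite programs in an isomorphism-invariant way, and Mančinska et al. (2020) characterize Weisfeiler–Leman equivalence by a doubly nonnegative program. To our knowledge, encoding the table in a homomorphism-monotone number and using it for exact rounding are new.

## 3 Setting

We write $J$ for the all-ones matrix, $|X|$ for the sum of the entries of a matrix $X$, and $\|X\|_{\max}$ for its largest absolute entry. The order $\ge$ on matrices is entrywise, $\succeq$ is the semidefinite order, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. For a real number $x$, let $x_+=\max(x,0)$. The next definition and the axioms are those of Mironov & Prokhorenkova (2025).

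**Definition 1** (Dissimilarity data)**.** $\mathcal D_n$ consists of the symmetric nonnegative $n\times n$ matrices $D$ with zero diagonal in which $d_{ij}=0$ implies that rows $i$ and $j$ are equal. A *diversity measure* is a permutation-invariant function $\mathrm{Div}:\mathcal D_n\to\mathbb R$.

**Axiom 1** (Monotonicity)**.** $\mathrm{Div}(A)>\mathrm{Div}(B)$ whenever $A\ge B$ and $A\ne B$.

**Axiom 2** (Uniqueness)**.** $\mathrm{Div}(A)>\mathrm{Div}(B)$ whenever $A$ and $B$ agree on objects $2,\dots,n$, while $b_{12}=0$ and $a_{1j}>0$ for all $j>1$.

**Axiom 3** (Continuity)**.** $\mathrm{Div}$ is continuous on $\mathcal D_n$.

Let $k(D)$ be the number of distinct objects, $\Delta(D)$ the largest entry and $\delta(D)$ the smallest positive entry. For $t\in\mathbb R$, the *threshold graph* $\Gamma_t(D)$ joins $i\ne j$ when $d_{ij}>t$. Graphs are simple and are identified with their adjacency matrices. The clique and chromatic numbers are $\omega$ and $\chi$.

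**Definition 2** (Stacks)**.** An *$r$-stack* is a sequence $G=(G_0,\dots,G_r)$ of graphs on a common finite nonempty vertex set $V$. Infinite stacks are defined likewise. A *homomorphism* $G\to G'$ is a vertex map sending each edge of $G_i$ to an edge of $G'_i$, for every $i$. A function $u$ is *hom-monotone* if $G\to G'$ implies $u(G)\le u(G')$.

A function on $r$-stacks is applied to a longer stack by ignoring the later graphs.

## 4 Step 1: a monotone fingerprint

Our computations use a description of a stack that does not name its vertices.

**Definition 3** (Tables)**.** Let $G$ be an $r$-stack. Partition $V\times V$ into nonempty classes with indicator matrices $A_1,\dots,A_d$. Suppose their span contains $I$, every $G_i$ and every $A_\alpha^\top A_\beta$. The corresponding *table of $G$* lists the sizes $|A_\alpha|$ and the coordinates of these matrices in the basis $A_1,\dots,A_d$.

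The partition into single pairs always gives a table. Every table has length polynomial in $|V|$ and $r$.

For graphs $F,H$ on $V$, define
$$m(F,H)=\min\{\operatorname{tr}P:\ P\succeq0,\ P\ge0,\ \langle J+F,P\rangle\ge1,\ P_{uv}=0\text{ if }u\ne v\text{ and }uv\notin H\}.$$
Then $\vartheta(H):=1/m(\emptyset,H)$ is Schrijver's theta number of the complement of $H$. Our starting score is
$$f_1(G)=\vartheta(G_0)+\tfrac12\big(1-m(G_0,G_1)\big).\tag{1}$$
The first term detects a new object. The second detects every edge of $G_0$ once $G_1$ is complete.

**Lemma 4** (The starting score)**.**

(i) The functions $\vartheta$, $-m$ and $f_1$ are hom-monotone. Moreover $\omega\le\vartheta\le\chi$ and $0<m\le1$.

(ii) Adding a vertex adjacent to all others raises $\vartheta$ by at least one.

(iii) If $F'\subsetneq F\subseteq K$, where $K$ is complete on $k$ vertices, then $f_1(F,K)-f_1(F',K)\ge1/(16k^3)$.

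(iv) From any table of a $1$-stack $G$, one can compute $f_1(G)$ to accuracy $2^{-b}$ in time polynomial in $|V|$ and $b$.

The proof is in Appendix A. Different tables may give different approximations in (iv). The next theorem selects one table through a hom-monotone number.

**Theorem 5** (Fingerprint)**.** *There is an absolute integer constant $c$ with the following property. For $r\ge2$, put $N=2^r$ and $p_r=N^c$. There are a hom-monotone function $\psi_r$ from $r$-stacks to $[0,1]$ and a decoder that maps each integer $0\le j<4^{p_r}$ to a string or to the symbol $\bot$.*

*The decoder runs in time polynomial in $N$. From any table of $G$, one can compute $\psi_r(G)$ to accuracy $2^{-b}$ in time polynomial in $|V|$, $N$ and $b$. Both algorithms are deterministic and uniform in $r$.*

*If $G_r$ is complete on $k$ vertices, then $j=4^{p_r}\psi_r(G)$ is an integer below $4^{p_r}$, and:*

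*(a) if $k>N$, then $\psi_r(G)=1-4^{-N}$ and $j$ decodes to $\bot$;*

*(b) if $r\ge3$, $k\le N/2$ and $G_{r-1}$ is complete, then $\psi_r(G)=\sigma_k:=1-13\cdot4^{-k-1}$ and $j$ decodes to $\bot$;*

*(c) in all other cases, $j$ decodes to a table of $G$.*

The proof is in Appendix B. Case (a) will mean that the stack is too large to be rounded at level $r$. Case (b) will mean that it has already been rounded.

## 5 Step 2: the measure $\mathrm{Div}_\star$

Put $\Lambda_1=1$ and, for $r\ge2$,
$$\Lambda_r=2^{2^r},\qquad \tau_r=\Lambda_r^{-4},\qquad \eta_r=\tau_r-\tau_{r+1},\qquad \varepsilon_r=\tfrac12\eta_r4^{-p_r}.$$

**Definition 6** (Rounded score)**.** For $r\ge2$, define inductively
$$T_r(z,\psi)=z+\eta_r\psi+\sum_{0\le j<4^{p_r}}\big(1-2|4^{p_r}\psi-j|\big)_+\min\{\varepsilon_r,(R_{r,j}-z)_+\},\tag{2}$$
$$f_r(G)=T_r\big(f_{r-1}(G),\psi_r(G)\big).$$
Here $R_{r,j}=0$ if $j$ decodes to $\bot$ at level $r$. Otherwise $R_{r,j}$ is obtained as follows.

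1. Treat the decoded string as a table of an $r$-stack with at most $2^r$ vertices. Run the algorithms of Lemma 4(iv) and Theorem 5 to approximate $f_1$ and each $\psi_i$, $2\le i<r$, to accuracy $\varepsilon_r/(4r)$. A run returns zero if it fails or exceeds its time bound for valid tables.
2. Apply $T_2,\dots,T_{r-1}$ successively to these approximations in exact arithmetic, and call the result $\tilde z$.
3. Let $R_{r,j}$ be the least multiple of $\varepsilon_r/2$ that is at least $\tilde z+\varepsilon_r/4$.

On infinite stacks, put $f=\lim_r f_r$.

At most one summand of (2) is nonzero. Hence $0\le f_r-f_{r-1}\le2\eta_r$, the limit exists, and
$$0\le f-f_{r-1}\le2\tau_r\qquad(r\ge2).\tag{3}$$

**Definition 7** (The measure)**.** For $D\in\mathcal D_n$ and $t,s\in\mathbb R$, let
$$G(D;t,s)=\big(\Gamma_t(D),\Gamma_{s/\Lambda_1}(D),\Gamma_{s/\Lambda_2}(D),\dots\big).$$
With $\Delta=\Delta(D)$, define
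$$\mathrm{Div}_\star(D)=\frac1\Delta\int_0^\Delta\!\!\int_0^\Delta f\big(G(D;t,s)\big)\,ds\,dt,\tag{4}$$
and put $\mathrm{Div}_\star(D)=0$ if $\Delta=0$.

No parameter of this definition depends on $n$.

**Theorem 8** (Axiomatic validity)**.** *For every $n$, the function $\mathrm{Div}_\star$ is a diversity measure satisfying monotonicity, uniqueness and continuity. More precisely:*

*(i) Adding or deleting a duplicate does not change it, and $\mathrm{Div}_\star(\lambda D)=\lambda\,\mathrm{Div}_\star(D)$ for $\lambda>0$.*

*(ii) For $A,B$ as in Axiom 1,*
$$\mathrm{Div}_\star(A)-\mathrm{Div}_\star(B)\ge\frac{\delta(A)}{32\,k(A)^3\,\Delta(A)}\,\|A-B\|_{\max}.$$

*(iii) For $A,B$ as in Axiom 2, $\mathrm{Div}_\star(A)-\mathrm{Div}_\star(B)\ge\frac12\min_{j>1}a_{1j}$.*

*(iv) For all $A,B\in\mathcal D_n$, $|\mathrm{Div}_\star(A)-\mathrm{Div}_\star(B)|\le(3n+4)\|A-B\|_{\max}$.*

*(v) $\int_0^\Delta\omega(\Gamma_t(D))\,dt\le\mathrm{Div}_\star(D)\le\int_0^\Delta\big(\chi(\Gamma_t(D))+1\big)\,dt$.*

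The proof is in Appendix C. Part (v) says what the score measures. The clique number counts the most objects that are pairwise more than $t$ apart. The chromatic number counts the fewest groups of diameter at most $t$ that cover the collection.

## 6 Computing the Measure

### 6.1 Exact polynomial-time evaluation

**Theorem 9** (Exact evaluation)**.** *For rational $D\in\mathcal D_n$, the value $\mathrm{Div}_\star(D)$ is rational. One deterministic algorithm, for all $n$, outputs its numerator and denominator in time polynomial in the encoding length of $D$.*

The integrand in (4) is constant on each of polynomially many rectangles. On each rectangle, one level replaces the score by a rational number, and the contributions of all later levels telescope. Appendix D gives the proof.

The measure can also be normalized as an effective number of objects, with the same bounds as $\mathrm{Div}_\mu$.

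**Corollary 10** (Effective number)**.** *Let $\hat D$ have entries $d_{ij}/(1+d_{ij})$. Then $D\mapsto1+\frac13\mathrm{Div}_\star(\hat D)$ satisfies the three axioms, ignores duplicates, and lies in $[1,k(D)]$. It is $(n+2)$-Lipschitz and exactly computable in polynomial time.*

### 6.2 The size of the gains

The dependence on the smallest separation in Theorem 8(ii) and (iii) cannot be improved.

**Proposition 11** (Optimality)**.** *Let $n\ge3$ and $0<\delta\le1$, and let $\mathrm{Div}$ be an $L$-Lipschitz measure satisfying uniqueness. There are $A\ge B$ with $\delta(A)=\delta$, $\Delta(A)=2$ and $\|A-B\|_{\max}=1$ whose scores satisfy $\mathrm{Div}(A)-\mathrm{Div}(B)\le L\delta$. The same upper bound holds for a pair as in Axiom 2 with $\min_{j>1}a_{1j}=\delta$.*

The measure of Anonymous (2026) can be far below this bound, for every scale distribution $\mu$.

**Proposition 12** (Small gains of $\mathrm{Div}_\mu$)**.** *For $0<\delta<1/2$ there are $A\ge B$ in $\mathcal D_4$, with entries in $\{0,\delta,1,2\}$ and $\|A-B\|_{\max}=1$, such that*
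$$\mathrm{Div}_\mu(A)-\mathrm{Div}_\mu(B)\le16\,e^{1-1/(2\delta)},\qquad \mathrm{Div}_\star(A)-\mathrm{Div}_\star(B)\ge\delta/4096.$$

For $\delta=2^{-b}$ these inputs have length $O(b)$. Both propositions are proved in Appendix E.

## 7 Discussion

**Comparisons** Theorem 9 decides in polynomial time which of two collections has the higher score, including ties and collections of different sizes. By homogeneity, the answer does not depend on the common unit of distance.

**Limitations** The running time is a polynomial of high degree, and we make no claim of practical speed. The algorithm is not strongly polynomial, since the number of levels depends on $\Delta/\delta$. We evaluate a new measure, and do not settle whether values of $\mathrm{Div}_\mu$ can be compared exactly in polynomial time.

## 8 Conclusion

The three diversity axioms are compatible with exact polynomial-time evaluation on all dissimilarity data. This remains true when the measure must also be homogeneous, ignore duplicates, have a Lipschitz constant linear in $n$, and reward improvements by nearly optimal amounts.

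## A SEMIDEFINITE TESTS

All our semidefinite programs have the following form.

**Definition 13** (Tests)**.** A *test* on $r$-stacks has finitely many variables $Y_\alpha$, which stand for entrywise nonnegative $V\times V$ matrices. Each is declared to be supported on the diagonal, or on $G_i\cap G_r$ for some $i\le r$. There are finitely many constraints, of two kinds:

- $M\succeq0$, where $M$ is a block matrix whose blocks are integer combinations of the variables and their transposes, and which is symmetric for every assignment;
- $\sum_\alpha c_\alpha|Y_\alpha|\le c_0$, with integer coefficients. One such constraint bounds the total mass $\sum_\alpha|Y_\alpha|$.

A *$\xi$-solution* on $G$ is an assignment together with a nonnegative diagonal matrix $E$ of trace $\xi$. The matrix constraints must hold after adding $E$ to each diagonal block, and the scalar constraints after adding $\xi$ to each right-hand side. The *defect* $\operatorname{def}(G)$ is the least $\xi$ admitting a $\xi$-solution.

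The description of a test does not involve $V$. Zero variables and a large $E$ always give a solution. The mass bound and compactness show that the minimum is attained.

**Lemma 14** (Homomorphisms)**.** *If $G\to G'$, then $\operatorname{def}(G')\le\operatorname{def}(G)$.*

*Proof.* Let $S$ be the $V'\times V$ zero-one matrix of the homomorphism. Replace each $Y_\alpha$ by $SY_\alpha S^\top$ and $E$ by $SES^\top$. Each column of $S$ has a single one, so sums of entries are preserved and diagonal matrices stay diagonal. Edge supports are preserved because edges map to edges. Each matrix constraint is multiplied by $I\otimes S$ on the left and its transpose on the right, so it remains positive semidefinite. □

**Lemma 15** (Evaluation from a table)**.** *From any table of $G$, the defect can be computed deterministically to accuracy $2^{-b}$ in time polynomial in $|V|$, $r$, $b$ and the length of the test.*

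*Proof.* The span $\mathcal A$ of the classes contains $I$ and is closed under $(X,Y)\mapsto X^\top Y$. It is therefore an algebra closed under transposition. The table determines its transposes, products, traces and entry sums. The same holds for the algebra $\mathcal B$ of block matrices of a given size with blocks in $\mathcal A$.

The orthogonal projection onto $\mathcal A$ averages entries over each class. It preserves nonnegativity, the declared supports and sums, and it commutes with transposition. Applied blockwise, it is the orthogonal projection onto $\mathcal B$. Let $M\succeq0$ have projection $M'$, and let $W\succeq0$ be the negative spectral part of $M'$. Then $W$ is a polynomial in $M'$, so $W\in\mathcal B$ and
$$0\le\langle M,W\rangle=\langle M',W\rangle=-\langle W,W\rangle.$$
Thus $M'\succeq0$, and we may restrict all variables and $E$ to $\mathcal A$.

A symmetric $M\in\mathcal B$ is positive semidefinite exactly when the quadratic form $Z\mapsto\operatorname{tr}Z^\top MZ$ is nonnegative on $\mathcal B$. For the nontrivial direction, take $Z$ to be the negative part of $M$. In the class basis, the matrix of this form is linear in the coordinates of $M$, with coefficients computable from the table. We obtain an explicit semidefinite program of polynomial length in the permitted coordinates of the $Y_\alpha$ and $E$.

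For a sufficiently large integer $U$ of polynomial length, every point with $Y$-coordinates in $[0,2]$ and $E$-coordinates in $[U-1,U+1]$ is feasible. Add the constraint $\operatorname{tr}E\le|V|(U+1)$. This retains that box and the optimum, and the mass constraint now bounds all coordinates by a number of polynomial length. Separation is polynomial by symmetric Gaussian elimination.

Given a separation oracle and explicit inner and outer balls, the ellipsoid method computes the minimum of a linear function to accuracy $2^{-b}$ in time polynomial in $b$ and the encoding length of these data (Grötschel et al., 1988). This proves the claim. □

*Proof of Lemma 4.* On the stack $(F,H)$, take $Y_0$ supported on $F\cap H$ and $Y_1$ supported on $H$, with constraints
$$Y_0+Y_0^\top+Y_1+Y_1^\top\succeq0,\qquad4|Y_0|+2|Y_1|\ge1,\qquad|Y_0|+|Y_1|\le1.$$
A $\xi$-solution gives a matrix $P=E+Y_0+Y_0^\top+Y_1+Y_1^\top$ of trace $\xi$ that is feasible for $m(F,H)$. Conversely, an optimal $P$ has $\langle J+F,P\rangle=1$. Take $E$ to be its diagonal, $Y_0$ half its part on $F$, and $Y_1$ half the rest. This shows that the defect is $m(F,H)$. Omitting $Y_0$ gives $m(\emptyset,H)$.

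Lemma 14 now gives hom-monotonicity. By scaling, $1/m(F,H)$ is the maximum of $\langle J+F,P\rangle$ over the nonnegative positive semidefinite matrices of trace one with the prescribed support. Hence $0<m\le1$, and $\vartheta$ equals $k$ on the complete graph with $k$ vertices. Hom-monotonicity then gives $\omega\le\vartheta\le\chi$. This proves (i). Part (iv) follows from Lemma 15 and $m(\emptyset,H)\ge1/|V|$.

For (ii), take an optimal $P$ with trace one and $|P|=h=\vartheta(H)$, and put $x=P\mathbf 1$. Cauchy–Schwarz gives $hP\succeq xx^\top$. Therefore
$$\begin{pmatrix}1&x^\top\\x&hP\end{pmatrix}$$
is positive semidefinite, nonnegative and correctly supported for the enlarged graph. Its trace is $h+1$ and its sum is $(h+1)^2$.

For (iii), Perron–Frobenius shows that $1/m(F,K)$ and $1/m(F',K)$ are the largest eigenvalues $\lambda,\lambda'\le2k$ of $J+F$ and $J+F'$. The entries of $J+F'$ lie in $[1,2]$. Hence the entries of its positive unit eigenvector $x$ differ by a factor of at most two, and each is at least $1/(2\sqrt k)$. It follows that $\lambda\ge x^\top(J+F)x\ge\lambda'+1/(2k)$. Thus $m(F',K)-m(F,K)\ge1/(8k^3)$, and (1) gives the claim. □

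## B CONSTRUCTION OF THE FINGERPRINT

We first show that the Weisfeiler–Leman refinement can be carried out through tests alone.

**Lemma 16** (Reading a table)**.** *There is a deterministic algorithm that receives only $r\ge2$, runs in time polynomial in $N=2^r$, and adaptively asks whether certain tests have defect zero on an unknown $r$-stack $G$. If $G_r$ is complete on $k$ vertices, each test asked has defect zero or at least $2^{-\mathrm{poly}(N)}$. In the three cases of Theorem 5:*

*(a) it receives "yes" $N$ times and outputs $\bot$;*

*(b) it receives "yes" $k-1$ times, then "no", then "yes", and outputs $\bot$;*

*(c) it outputs a table of $G$.*

*Proof.* Call the sum of a new diagonal variable and a new variable supported on $G_r$ a *free matrix*. Since $G_r$ is complete, it ranges over all nonnegative matrices. A *symmetric free matrix* is $X+X^\top$ with $X$ free. Traces may appear in scalar constraints, since they are entry sums of diagonal variables.

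An equation $Z=0$ stands for the constraint $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)\succeq0$, which gives $\|Z\|_{\max}\le\xi$ in a $\xi$-solution. An entrywise inequality $Z\ge0$ stands for equality of $Z$ with a free matrix. The total mass bound is a fixed polynomial in $N$, large enough for all the intended assignments below.

**The number of vertices** For $j=2,\dots,N+1$, ask the test with a symmetric free matrix $P$ and constraints
$$P\succeq0,\qquad\operatorname{tr}P\le j,\qquad|P|\ge j^2.\tag{5}$$
If $j\le k$, an all-ones block shows that the defect is zero. If $j>k$, a $\xi$-solution satisfies
$$j^2-\xi\le|P+E|\le k\operatorname{tr}(P+E)\le(j-1)(j+2\xi),$$
so $\xi\ge1/2$. If every answer is yes, output $\bot$. Otherwise end this loop at the first no, which reveals $k\le N$.

From now on we maintain a *current test* of defect zero, starting from (5) with $j=k$. An integer combination $X$ of its variables and their transposes is *pinned* to a matrix $X^*$ if
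$$\|X-X^*\|_{\max}\le e:=\kappa\sqrt\xi$$
in every $\xi$-solution with $\xi\le1$. Here $\kappa\ge1$ is common to all pinned expressions, and $\xi\le e$. In the rest of this proof, $O(\cdot)$ hides fixed polynomial factors in $N$.

Initially $P$ is pinned to $J$ with $\kappa=O(1)$. Indeed, $P'=P+E\succeq0$ satisfies
$$\|P'-J\|_F^2\le(\operatorname{tr}P')^2-2|P'|+k^2\le(k+2\xi)^2-2(k^2-\xi)+k^2=O(\xi).$$

Each of the next three operations extends the current test, keeps its defect zero, and pins new expressions with error $O(e)$. Earlier pins remain valid. A question adds a constraint only temporarily.

**Pinning a graph** Let $S$ be $I$ or one of the $G_i$. Add a variable $Y$ supported on $S$, with $Y\le P$. For $h=0,\dots,k^2$, ask whether $|Y|\ge h$ can be added. If $h\le|S|$, the assignment $Y=S$ gives defect zero. If $h>|S|$, a $\xi$-solution with $\xi\le1$ has
$$|S|+1-\xi\le|Y|\le|S|+O(e),$$
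so $1\le O(e)$. We thus learn $|S|$, and we keep the constraint $|Y|\ge|S|$. The entries of $Y$ on $S$ are at most $1+O(e)$ and sum to at least $|S|-\xi$. Hence $Y$ is pinned to $S$.

If $r\ge3$ and $k\le N/2$, then immediately after learning $k$ we ask the single question of this kind with $S=G_{r-1}$ and $h=k(k-1)$. If the answer is yes, we output $\bot$. This settles cases (a) and (b). Otherwise we pin $I,G_0,\dots,G_r$ and continue.

**Pinning a product** Suppose $A,B$ are pinned to zero-one matrices with known sums, and $C$ is pinned to $I$. Add symmetric free matrices $X,Z$ and a free matrix $Q$, with
$$\begin{pmatrix}C&A&B\\A^\top&X&Q\\B^\top&Q^\top&Z\end{pmatrix}\succeq0,\qquad\operatorname{tr}X+\operatorname{tr}Z\le|A^*|+|B^*|.$$
Here $C$ is the diagonal variable from the previous operation. Write $U=(A^*\ B^*)$ and $W=\left(\begin{smallmatrix}X&Q\\Q^\top&Z\end{smallmatrix}\right)$. The assignment $W=U^\top U$ keeps the defect zero.

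In a $\xi$-solution, replacing the pinned expressions by their targets gives
$$\begin{pmatrix}I&U\\U^\top&W\end{pmatrix}\succeq-O(e)I.$$
Evaluating on vectors $(-Ux,x)$ shows that $W-U^\top U\succeq-O(e)I$. The trace of $W-U^\top U$ is at most $\xi$, so all its eigenvalues have absolute value $O(e)$. Thus $Q$ is pinned to $(A^*)^\top B^*$.

**Pinning level sets** Suppose $Q$ is pinned to a matrix with entries in $\{0,\dots,\ell\}$, where $\ell$ is known and polynomial in $N$. Add free matrices $Y_0,\dots,Y_\ell$ with
$$\sum_jY_j=P,\qquad\sum_jjY_j=Q.$$
The intended value of $Y_j$ is the indicator of $\{Q^*=j\}$. For $a=0,\dots,\ell$, let $h_a=\sum_{u,v}(Q^*_{uv}-a)_+$. For $h=0,\dots,\ell k^2$, ask whether $\sum_j(j-a)_+|Y_j|\le h$ can be added. If $h\ge h_a$, the intended values give defect zero. On the other hand, every $\xi$-solution with $\xi\le1$ satisfies
$$\sum_j(j-a)_+|Y_j|\ge\sum_{u,v:\,Q^*_{uv}>a}\ \sum_j(j-a)(Y_j)_{uv}\ge h_a-O(e).$$
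So $h<h_a$ forces $1\le O(e)$. We learn every $h_a$. Since $h_a-h_{a+1}$ counts the entries exceeding $a$, we also learn the size of every level set, and hence $\|Q^*\|_F^2$.

Keep the constraint $\sum_jj^2|Y_j|\le\|Q^*\|_F^2$, which the intended values satisfy. Expanding the square gives
$$\sum_{j,u,v}(j-Q^*_{uv})^2(Y_j)_{uv}\le\|Q^*\|_F^2-2\|Q^*\|_F^2+\|Q^*\|_F^2+O(e)=O(e).$$
All terms are nonnegative, so $(Y_j)_{uv}=O(e)$ when $j\ne Q^*_{uv}$. The equation $\sum_jY_j=P$ puts the remaining entry within $O(e)$ of one. Every $Y_j$ is therefore pinned to its level set.

**Refinement** Maintain a partition of $V\times V$ with known class sizes, and expressions $A_1,\dots,A_d$ pinned to its classes. Start with $A_1=P$. To *split by* an expression $Q$ pinned to a matrix with entries in $\{0,\dots,k\}$, pin the level sets of
$$Q+(k+1)\sum_\alpha\alpha A_\alpha$$
and take the nonempty ones as the new classes. For each new class we learn its size, its parent and the value of $Q^*$ on it.

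Split by $I,G_0,\dots,G_r$, and then work in rounds. A round takes the classes present at its start, pins all their products $(A^*_\alpha)^\top A^*_\beta$, and splits by each. Within $k^2$ rounds, some round leaves the partition unchanged. All the products are then constant on classes, and the recorded values form a table of $G$.

There are $O(1)$ operations, in the above sense of polynomially many in $N$. Each has polynomial length and multiplies $\kappa$ by a fixed polynomial in $N$. Hence $\kappa\le2^{\mathrm{poly}(N)}$ throughout. Every negative answer after the first loop has defect above one or satisfies $1\le O(\kappa\sqrt\xi)$ at $\xi$ equal to the defect. In both cases the defect is at least $2^{-\mathrm{poly}(N)}$. □

*Proof of Theorem 5.* Let the algorithm of Lemma 16 run on arbitrary answer sequences, with output $\bot$ if it fails or exceeds its time bound. This defines a finite binary decision tree. Choose $c$ so that $p=N^c$ bounds its depth and $2^{-p}$ is at most the gap in the lemma.

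At an internal node $w$, let $y_w(G)=(1-2^p\operatorname{def}_w(G))_+$, using the test at that node. This function takes values in $[0,1]$ and is hom-monotone by Lemma 14. Write $w0$ and $w1$ for the children reached by no and yes. Put $\phi_w=0$ at leaves, and at internal nodes put
$$\phi_w=\tfrac14\big(3y_w+(1-3y_w)_+\phi_{w0}+(3y_w-2)_+\phi_{w1}\big).\tag{6}$$
The right side maps $(y_w,\phi_{w0},\phi_{w1})\in[0,1]^3$ into $[0,1]$ and is nondecreasing in each argument. By induction every $\phi_w$ is hom-monotone. Let $\psi_r$ be the value at the root.

To evaluate $\psi_r$ from a table, use Lemma 15 to approximate $y_w$ within $\gamma$ by a number in $[0,1]$. At that approximation, at most one child has a nonzero coefficient in (6), and this coefficient is at most $1/4$. Recurse into that child only. Expression (6) is $3/2$-Lipschitz in $y_w$, so the total error is at most $\frac32\gamma\sum_{i\ge0}4^{-i}=2\gamma$. At most $p$ tests are evaluated.

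If $G_r$ is complete, each $y_w$ on the path of true answers is zero or one. If these values are $y_1,y_2,\dots$, then $\psi_r(G)=\sum_i3y_i4^{-i}$. The decoder writes $j$ with $p$ digits in base four and runs the algorithm, reading a digit 3 as yes and any other digit as no. Statements (a)–(c) now follow from Lemma 16. □

## C PROOF THAT THE MEASURE SATISFIES THE AXIOMS

**Lemma 17** (The rounded score)**.** *The function $f$ is hom-monotone, and for all infinite stacks $G,G'$,*
$$|f(G)-f(G')|\le|f_1(G)-f_1(G')|+\sum_{r\ge2}2\eta_r|\psi_r(G)-\psi_r(G')|.\tag{7}$$
*If $F'\subsetneq F\subseteq K$, where $K$ is complete on $k$ vertices, then*
$$f(F,K,K,\dots)-f(F',K,K,\dots)\ge\frac1{32k^3}.\tag{8}$$

*Proof.* The sum in (2) is continuous. Its slope in $z$ lies in $[-1,0]$, and its slope in $\psi$ has absolute value at most $2\cdot4^{p_r}\varepsilon_r=\eta_r$. Thus, whatever the values $R_{r,j}$ are, $T_r$ is nondecreasing in both arguments, $1$-Lipschitz in $z$ and $2\eta_r$-Lipschitz in $\psi$. Induction and passage to the limit give hom-monotonicity and (7).

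For (8), take the least $r\ge2$ with $N=2^r\ge k$. At each level $2\le i<r$, both stacks fall under Theorem 5(a), so both scores increase by the same constant. By Lemma 4(iii), their values of $f_{r-1}$ differ by at least $1/(16k^3)$. By (3), the later levels reduce this difference by at most $2\tau_r=2\cdot16^{-N}$. This is at most $1/(32k^3)$, because $16^N\ge64N^3$ for $N\ge4$. □

*Proof of Theorem 8.* Write $F_D(t,s)=f(G(D;t,s))$. This is a uniform limit of step functions, so it is measurable. By (1) and (3),
$$F_D(t,s)=\vartheta(\Gamma_t(D))+q(t,s),\qquad0\le q\le\tfrac12+2\tau_2\le1.\tag{9}$$
Together with Lemma 4(i), this proves (v).

**Changing the domain of integration** For $L>0$ put $\Phi(D,L)=L^{-1}\iint_{[0,L]^2}F_D$, and let $\Phi(D,0)=0$. The function $Q(L)=\iint_{[0,L]^2}q$ is locally Lipschitz, with $0\le Q\le L^2$ and $0\le Q'\le2L$ almost everywhere. Therefore, almost everywhere,
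$$\partial_L\Phi=\vartheta(\Gamma_L(D))+Q'/L-Q/L^2\in[0,n+2].$$
Since $\Phi$ is continuous at $L=0$, it is nondecreasing and $(n+2)$-Lipschitz in $L$.

**Weak monotonicity** Suppose a map $\pi$ from the objects of $B$ to those of $A$ satisfies $b_{ij}\le a_{\pi(i)\pi(j)}$. The two sizes may differ. Then $\Delta(B)\le\Delta(A)$, and $\pi$ is a homomorphism $G(B;t,s)\to G(A;t,s)$ for all $t,s\ge0$. Hence $F_A\ge F_B$ there, and
$$\mathrm{Div}_\star(A)-\mathrm{Div}_\star(B)\ge\frac1{\Delta(A)}\iint_{[0,\Delta(A)]^2}(F_A-F_B)\ge0.\tag{10}$$
Permuting objects or adding a duplicate gives such maps in both directions, so it leaves the score unchanged. Homogeneity follows from $G(\lambda D;\lambda t,\lambda s)=G(D;t,s)$. This proves (i).

**Strict monotonicity** Objects that coincide in $A$ also coincide in $B$. Deleting such duplicates from both matrices changes no quantity in (ii), so assume $A$ has none. Choose $i,j$ with $a_{ij}-b_{ij}=\|A-B\|_{\max}$, and let $b_{ij}\le t<a_{ij}$ and $0\le s<\delta(A)$.

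Then $G(A;t,s)=(\Gamma_t(A),K,K,\dots)$, while $G(B;t,s)\to(\Gamma_t(B),K,K,\dots)$ and $\Gamma_t(B)\subsetneq\Gamma_t(A)$. By (8), $F_A-F_B\ge1/(32k(A)^3)$ on this rectangle. Now (10) gives (ii).

**Uniqueness** Let $C$ be the common restriction to objects $2,\dots,n$, so that $\mathrm{Div}_\star(B)=\mathrm{Div}_\star(C)$. For $0\le t<\min_{j>1}a_{1j}$, object 1 is adjacent to all others in $\Gamma_t(A)$. Lemma 4(i), (ii) and (3) give $F_A-F_C\ge1-2\tau_2\ge1/2$ for all $s\ge0$. Applying (10) to $A$ and $C$ proves (iii).

**Continuity** Let $h=\|A-B\|_{\max}>0$, $B^h=B+h(J-I)$ and $L=\Delta(B)+h$. Since $A\le B^h$,
$$\mathrm{Div}_\star(A)-\mathrm{Div}_\star(B)\le\Phi(B^h,L)-\Phi(B,L)+(n+2)h.\tag{11}$$
Let $u$ be a hom-monotone function of $r$-stacks, $r\ge1$, with values in $[0,M]$ on $n$ vertices. We have $\Gamma_x(B^h)=\Gamma_{x-h}(B)$, and $(s-\Lambda_rh)/\Lambda_i\le s/\Lambda_i-h$ for $1\le i\le r$. Consequently,
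$$u(G(B;t,s))\le u(G(B^h;t,s))\le u(G(B;t-h,s-\Lambda_rh)).$$
Translating $[0,L]^2$ by $(-h,-\Lambda_rh)$ moves an area of at most $Lh(1+\Lambda_r)$ outside the square. Thus
$$\frac1L\iint_{[0,L]^2}\big|u(G(B^h;t,s))-u(G(B;t,s))\big|\le M(1+\Lambda_r)h.$$
Apply this to $f_1$ with $M=n+\frac12$ and to each $\psi_r$ with $M=1$. By (7),
$$\Phi(B^h,L)-\Phi(B,L)\le\Big(2n+1+4\sum_{r\ge2}\Lambda_r^{-3}\Big)h\le(2n+2)h.$$
Substituting into (11) and exchanging $A$ and $B$ proves (iv). □

## D EXACT POLYNOMIAL-TIME EVALUATION

**Lemma 18** (Cost of the rounding targets)**.** *Given $r$ and $j$, the rational number $R_{r,j}$ can be computed in time $2^{O(r)}$.*

*Proof.* The constants up to level $r$ have length $2^{O(r)}$. Decoding and step 1 of Definition 6 take time $2^{O(r)}$, also on invalid strings because of the time limits.

By (2), each $T_i$ changes its first argument by at most $\eta_i|\psi|+\varepsilon_i$, regardless of the targets. So the integer part of $\tilde z$ has length $2^{O(r)}$, and step 3 gives the same length bound for $R_{r,j}$.

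Evaluating $T_i$ at a given point requires at most one target $R_{i,j'}$, with $j'$ found by rounding. It adds $2^{O(r)}$ bits to the length of the running value. The worst-case time $t_r$ therefore satisfies $t_r\le2^{O(r)}+\sum_{2\le i<r}t_i$, which gives $t_r\le2^r\cdot2^{O(r)}$. □

**Lemma 19** (Exact values)**.** *Let $G$ be an infinite stack on $k$ vertices with $G_1\subseteq G_2\subseteq\cdots$. Suppose $r\ge2$ is the least index for which $k\le2^r$ and $G_r$ is complete. Then, with $j=4^{p_r}\psi_r(G)$,*
$$f(G)=R_{r,j}+\eta_r\psi_r(G)+\tau_{r+1}\sigma_k.\tag{12}$$
*This rational number can be computed from $G_0,\dots,G_r$ in time $2^{O(r)}$.*

*Proof.* By minimality of $r$, case (c) of Theorem 5 applies at level $r$. So $j$ is an integer that decodes to a table of $(G_0,\dots,G_r)$, which also supplies a table of every prefix. Each $T_i$ is $1$-Lipschitz in both arguments. Hence $|\tilde z-f_{r-1}(G)|\le\varepsilon_r/4$ in Definition 6, and
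$$f_{r-1}(G)\le R_{r,j}\le f_{r-1}(G)+\varepsilon_r.$$
The sum in (2) therefore equals $R_{r,j}-f_{r-1}(G)$, and $f_r(G)=R_{r,j}+\eta_r\psi_r(G)$.

At every level $i>r$, case (b) applies. The target is zero and $f_{i-1}(G)\ge0$, so $f_i(G)=f_{i-1}(G)+\eta_i\sigma_k$. Since $\sum_{i>r}\eta_i=\tau_{r+1}$, this proves (12).

To find $j$, form the table given by the partition into single pairs. Approximate $\psi_r(G)$ to accuracy $4^{-p_r-1}$, multiply by $4^{p_r}$, and round to the nearest integer. Lemma 18 then supplies $R_{r,j}$. □

*Proof of Theorem 9.* Delete duplicates. If one object remains, output zero. Otherwise let $k$ objects remain, and take the least $\rho\ge2$ with $2^\rho\ge k$ and $\Lambda_\rho\ge\Delta/\delta$. Then $2^\rho=O(k+\log(\Delta/\delta))$, which is linear in the input length.

For $0<s<\Delta$ and $i\ge\rho$ we have $s/\Lambda_i<\delta$, so the graph $\Gamma_{s/\Lambda_i}(D)$ is complete. Cut $[0,\Delta]^2$ along the lines $t=d_{uv}$ and $s=\Lambda_id_{uv}$, for $1\le i<\rho$. This gives $O(\rho k^4)$ rectangles whose corners are rational and of polynomial length.

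The stack $G(D;t,s)$ is constant on the interior of each rectangle. Lemma 19 applies to it with some $r\le\rho$, and computes its score exactly in time $2^{O(\rho)}$. Multiply these scores by the areas, add, and divide by $\Delta$. □

*Proof of Corollary 10.* The map $d\mapsto d/(1+d)$ is strictly increasing, $1$-Lipschitz and rational, and it fixes zero. Everything except the range therefore follows from Theorems 8 and 9. If $k=k(D)=1$, the value is one. If $k\ge2$, then $\Delta(\hat D)<1$ and Theorem 8(v) give $0\le\mathrm{Div}_\star(\hat D)\le k+1\le3(k-1)$. □

## E THE SIZE OF THE GAINS

*Proof of Proposition 11.* Let objects $4,\dots,n$ duplicate object 3. Define $A,B,C$ by taking $(d_{12},d_{13},d_{23})$ to be $(\delta,2,2)$, $(\delta,1,2)$ and $(0,2,2)$, respectively. The pair $A,C$ is as in Axiom 2, and the Lipschitz bound gives $\mathrm{Div}(A)-\mathrm{Div}(C)\le L\delta$. Uniqueness also gives $\mathrm{Div}(B)>\mathrm{Div}(C)$, so $\mathrm{Div}(A)-\mathrm{Div}(B)<L\delta$. □

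*Proof of Proposition 12.* Anonymous (2026) defines $\mathrm{Div}_\mu(D)=\int\nu(Z_\theta)^{-1}\mu(d\theta)$ for a probability measure $\mu$ on $(0,\infty)$, where
$$Z_\theta=(e^{-\theta d_{ij}}),\qquad\nu(Z)=\min\{\langle Z,P\rangle:P\succeq0,\ P\ge0,\ |P|=1\}.$$
Take $d_{12}=d_{13}=\delta$, $d_{23}=1$ and $d_{24}=d_{34}=2$. Let $d_{14}$ be 2 in $A$ and 1 in $B$. Theorem 8(ii) gives the bound for $\mathrm{Div}_\star$.

Let $Z'_\theta$ be the similarity matrix of objects $2,3,4$. Let $S$ be the $3\times4$ matrix with first column $(\frac12,\frac12,0)^\top$, followed by the identity. For $\theta\le\theta_0:=1/(2\delta)-1$,
$$\frac{1+e^{-\theta}}2\le1-\frac{\theta}{2(1+\theta)}\le1-\theta\delta\le e^{-\theta\delta}.$$
Hence $S^\top Z'_\theta S\le Z_\theta$ entrywise, for both $A$ and $B$. The map $P\mapsto SPS^\top$ preserves feasibility, so $\nu(Z'_\theta)\le\nu(Z_\theta)$. Padding with a zero row and column gives the reverse inequality. The two integrands therefore agree for $\theta\le\theta_0$.

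For $\theta>\theta_0$, the two similarity matrices differ entrywise by at most $e^{-\theta_0}$, and so do their values of $\nu$. These values are at least $1/4$, because $\langle Z_\theta,P\rangle\ge\operatorname{tr}P\ge|P|/4$. Their reciprocals thus differ by at most $16e^{-\theta_0}$, and integration completes the proof. □
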